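# Exponentially Many Observations Can Be Necessary for Blind Source Separation over Equally Spaced Alphabets, Whatever the Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noiseless mixture of $N$ sources over a known alphabet of $k$ letters is identifiable if it has only one factorization into sources and ordered probability weights. For equally spaced alphabets and $N\ge13$, we give explicit weights for which no source matrix with at most $k^{N/2-7}/N^2$ distinct columns yields an identifiable mixture. These weights are asymptotically as well separated as possible. For the same weights, $O_k(N^3k^{N/2})$ suitably chosen columns suffice, so the exponent is exact for this example. Hence, over these alphabets, any condition on the sources that guarantees identifiability for all separated weights needs exponentially many observations. The $N$-column criterion of Behr and Munk gives uniqueness among the factorizations that satisfy it. We show that for every alphabet it fails to give uniqueness among all factorizations once $N$ is large. Finally, for almost every alphabet with $k\ge3$, we construct separated weights for which uniformly random sources need $\exp(c_kN^{1/(k-1)})$ observations.

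**Index Terms.** Blind source separation; finite alphabet signals; identifiability; separability; lower bounds; subset sums.

## I. Introduction

### A. Problem description

Let $\Omega=\{\omega_1<\dots<\omega_k\}\subset\mathbb R$ be a known alphabet with $k\ge2$. We observe

$$x=aS,\tag{1}$$

where the row vector $a$ holds $N$ unknown mixing proportions and $S\in\Omega^{N\times T}$ holds $N$ unknown sources of length $T$. The model describes superposed digital signals and copy numbers in heterogeneous tumors [1], [2]. The alphabet is typically equally spaced in both applications.

Behr and Munk [1] ask when $x$ determines $(a,S)$. They assume that the $k^N$ possible mixture values are distinct, and propose a criterion later named *separability*. It requires that for each source there be a time at which it equals $\omega_2$ while all other sources equal $\omega_1$. The criterion does not involve the weights, and $N$ observations can satisfy it.

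The proof in [1] shows that $x$ has at most one *separable* factorization. The definition of identifiability in [1], and the theorems as stated there, concern *all* factorizations. The difference matters in practice, since an observer cannot tell from $x$ that the true factorization is the separable one. We therefore ask how many observations, chosen in the best possible way, exclude all other factorizations.

For equally spaced alphabets the number can be exponential. We construct weights $a^*$ for which it equals

$$k^{N/2}\quad\text{up to factors polynomial in }N,$$

with $k$ fixed. The lower bound holds for every source matrix, even one designed with knowledge of $a^*$. Thus, over these alphabets, neither a better criterion nor a more favorable source distribution can reduce the worst case to subexponentially many observations.

The idea is as follows. After rescaling, the possible mixture values of $a^*$ fill an interval of integers, except near a few points. We build about $k^{N/2}$ rival weight vectors. Each reproduces all these values except for sparse periodic gaps, and the position of the gaps varies with the rival. One observation excludes only a bounded number of rivals.

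### B. Related Work

The recovery algorithm of [1] extends that of Diamantaras and Chassioti [3]. The later papers [2, Theorem 1.4] and [4, Theorem 2.1] explicitly assume that both factorizations are separable. Those statements are unaffected by our results, which measure the cost of dropping that assumption. Uniqueness results such as [5], [6] use about as many mixtures as sources. We know of no earlier superpolynomial lower bound for (1) that holds for all source matrices.

For $\Omega=\{0,1\}$, the problem is to recover a set from some of its subset sums. Recovery from *all* subset sums in abelian groups is studied by Ciprietti and Glaudo [7] and by Glaudo and Kravitz [8]. The proof of [8, Lemma 3.7] uses the fact that, for a unit $u$ modulo $2^n+1$, the subset sums of $u,2u,\dots,2^{n-1}u$ miss only the residue $-u$. Our rivals lift a base-$k$ version of this fact to the integers.

That a set with distinct subset sums can consist of subset sums of a smaller set is known; see Lev and Yuster [9]. This phenomenon underlies Example II.3 and Theorem VII.1. The quantity we bound is a teaching number in the sense of Goldman and Kearns [10], with positive examples only. One step of our upper bound is the standard $\varepsilon$-net argument [11]. The monomial weights in Theorem VII.2 are in the spirit of the construction of Konyagin and Łaba for transcendental dilates [12].

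### C. Organisation of the paper

Section II fixes the notation and gives a small example. Section III proves the lower bound, and Section IV gives the matching upper bound for the same weights. Sections V and VI treat random sources and multiple mixtures. Section VII considers general alphabets. Deferred proofs are in the Appendix.

## II. Problem Statement

Let $\mathcal A=\{a\in\mathbb R^N:0<a_1<\dots<a_N,\ \sum_ia_i=1\}$. As in [1], the alphabet separation boundary is

$$ASB(a)=\min_{w\ne w'\in\Omega^N}|aw-aw'|.$$

We call $a$ *separated* if $ASB(a)>0$.

**Definition II.1** (cf. [1, Definition II.1]). A pair $(a,S)\in\mathcal A\times\Omega^{N\times T}$ is *identifiable* if no other pair in $\mathcal A\times\Omega^{N\times T}$ has the same product. For separated $a$, let $\tau(a)$ be the least $T$ for which some $S\in\Omega^{N\times T}$ makes $(a,S)$ identifiable.

Since the weights sum to one, an affine change of the alphabet does not affect identifiability. We therefore assume $\omega_1=0$ and $\omega_2=1$. Separability, which is condition A3 of [1], then says that all unit vectors occur among the columns of $S$.

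In proofs we use unnormalized weights, listed in any convenient order. Sorting them, permuting the rows of $S$ accordingly, and dividing by their sum returns us to $\mathcal A$. For a vector $a$ of any length $p$, put

$$V(a)=\{aw:w\in\Omega^p\}.$$

A *rival* of $a$ is a vector of $N$ distinct positive numbers that has the same sum as $a$ and is not a rearrangement of $a$. For separated $a$, the pair $(a,S)$ is identifiable if and only if there is no rival $b$ such that $V(b)$ contains every entry of $aS$.

**Lemma II.2.** *If $a$ is separated and $b$ is a rival, then $V(a)\not\subset V(b)$. In particular, $\tau(a)\le k^N$.*

For a proof see Appendix A.

**Example II.3.** For $\Omega=\{0,1\}$,

$$\frac{(3,5,6,7)}{21}\begin{pmatrix}1&0&0&0&1\\0&1&0&0&1\\0&0&1&0&1\\0&0&0&1&1\end{pmatrix}=\frac{(1,2,4,14)}{21}\begin{pmatrix}1&1&0&1&1\\1&0&1&1&1\\0&1&1&1&1\\0&0&0&0&1\end{pmatrix}.$$

Both weight vectors are separated, and both source matrices have full rank. The left one is separable. It also satisfies conditions A1 and A2 of [1], with the identity as the reference matrix. Hence Theorem IV.1 of [1], and the "if" part of Theorem III.1 there, do not hold under the definition given in that paper. They need the restriction that competing factorizations contain the prescribed columns too.

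One might hope to repair the criterion by prescribing a few more columns. The next section rules this out.

## III. A Lower Bound for Arbitrary Sources

In Sections III–VI, let $\Omega=\{0,1,\dots,k-1\}$ and $N\ge13$. Put

$$\ell=\lceil\log_kN\rceil+1,\qquad m=\lfloor (N-1)/2\rfloor,\qquad n=m-\ell.$$

Then $n\ge1$ and $kN\le k^\ell<k^2N$. Also $N-1-n\ge m+\ell$ and $m\ge N/2-1$. Consequently,

$$k^m\ge kN\,k^n,\qquad k^{N-1-n}\ge kN\,k^m,\qquad k^n>k^{N/2-3}/N.\tag{2}$$

Define $a^*=(a_0,\dots,a_{N-1})$ by

$$a_j=\begin{cases}k^m+k^j,&0\le j<m,\\ k^j,&m\le j\le N-2,\\ k^{N-1}+2k^{N-n},&j=N-1.\end{cases}\tag{3}$$

Let $\sigma=\sum_ja_j$, $E=(k-1)mk^m$ and $G=E+2(k-1)k^{N-n}$. Then

$$(k-1)\sigma=k^N-1+G,\qquad 2k^{N-n}\le G\le2k^{N-n+1}<2Nk^{N/2+4},\tag{4}$$

where we used (2). In the statements below, $a^*$ is understood to be sorted and divided by $\sigma$.

**Theorem III.1.** *Let $\Omega=\{0,\dots,k-1\}$ and $N\ge13$. Then $ASB(a^*)\ge1/\sigma$. If $S\in\Omega^{N\times T}$ has at most*

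$$k^{N/2-7}/N^2$$

*distinct columns, then $(a^*,S)$ is not identifiable. More precisely, $a^*S=b\tilde S$ for some $(b,\tilde S)\in\mathcal A\times\Omega^{N\times T}$ with*

$$ASB(b)\ge1/\sigma\qquad\text{and}\qquad\min_jb_j<\frac1N\min_ja_j^*.$$

Any vector in $\mathcal A$ places $k^N$ mixture values in $[0,k-1]$, so its $ASB$ is at most $(k-1)/(k^N-1)$. By (4), $1/\sigma$ is asymptotic to this maximum. Both factorizations are therefore almost optimally separated. Yet they disagree on the smallest proportion by a factor greater than $N$.

It follows that any condition on $S$ which guarantees identifiability for all separated weights must force more than $k^{N/2-7}/N^2$ distinct columns.

*Proof of Theorem III.1.* Write $a^*=(a',y)$ with $y=a_{N-1}$, and let

$$M_a=\max V(a')=k^{N-1}-1+E.$$

**Lemma III.2.** *The vector $a'$ is separated, and $V(a')$ contains every integer in $[E,k^{N-1})$. Each $v\in V(a')$ satisfies $v\ge k^m$ unless $v=0$, and $M_a-v\ge k^m$ unless $v=M_a$.*

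Let $Q=k^n+k-1$. For each unit $u$ modulo $Q$, define $b'=(b_0,\dots,b_{N-2})$ as follows.

- For $0\le j<n$, let $b_j\in\{1,\dots,Q-1\}$ be the residue of $uk^j$ modulo $Q$.
- For $n\le j\le N-2$, let $b_j=Qk^{j-n}$.

Put $D=\sum_{j\le N-2}(b_j-a_j)$ and $M_b=\max V(b')=M_a+(k-1)D$.

**Lemma III.3.** *The vector $b'$ is separated, and the following hold.*

1. *$V(b')$ contains every integer $z\in[k^m,M_b-k^m]$ such that $z\not\equiv-hu\pmod Q$ for all $h=1,\dots,k-1$.*
2. *$(k-1)D\equiv-ku-M_a\pmod Q$.*
3. *$D\ge k^m$ and $M_b+D<y$.*

For proofs see Appendices B and C.

Set $b(u)=(b',\,y-D)$. This vector has sum $\sigma$. Since $y>y-D>M_b>M_a$, both $a^*$ and $b(u)$ are separated. Their entries are integers, so both have $ASB\ge1/\sigma$ after normalization. By (2), $b_0<Q\le2k^n\le k^m/N$, while the smallest entry of $a^*$ is $k^m$. Thus $b(u)$ is a rival with the stated properties.

Fix a column $w=(w',c)\in\Omega^{N-1}\times\Omega$ and put $v=a'w'$. We count the units $u$ for which $a^*w\notin V(b(u))$. We have

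$$a^*w=z+c\,(y-D),\qquad z=v+cD.$$

Hence $a^*w\in V(b(u))$ whenever $z\in V(b')$.

If $(v,c)=(0,0)$, then $z=0$. If $(v,c)=(M_a,k-1)$, then $z=M_b$. Both values lie in $V(b')$. In every other case, Lemma III.2 and $D\ge k^m$ give

$$z\ge k^m,\qquad M_b-z=(M_a-v)+(k-1-c)D\ge k^m.$$

By Lemma III.3(1), the column can then exclude $b(u)$ only if $v+cD\equiv-hu\pmod Q$ for some $h\in\{1,\dots,k-1\}$. Multiplying by $k-1$ and applying Lemma III.3(2), we obtain

$$\big(ck-h(k-1)\big)\,u\equiv(k-1)v-cM_a\pmod Q.\tag{5}$$

The right side does not depend on $u$. The coefficient of $u$ is a nonzero integer, because $k\nmid h(k-1)$, and its absolute value is at most $(k-1)^2$. So (5) has at most $(k-1)^2$ solutions modulo $Q$ for each $h$. Therefore one column excludes fewer than $k^3$ units, and all columns of $S$ together exclude fewer than $k^{N/2-4}/N^2$.

It remains to count the units. If $Q$ has $s$ distinct prime factors, then $s\le\log_2Q$, and the $i$th of them is at least $i+1$. Hence

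$$\varphi(Q)\ge Q\prod_{i=1}^s\frac{i}{i+1}\ge\frac{Q}{1+\log_2Q}>\frac{k^n}{kN}>\frac{k^{N/2-4}}{N^2}.$$

Some unit $u$ is therefore excluded by no column. For this $u$, every entry of $a^*S$ lies in $V(b(u))$. ∎

**Remark III.4.** The exponent $1/2$ comes from a balance. Moving the gaps freely within a period of length about $k^n$ makes the two ends of $V(b')$ irregular over a length of about $k^n$. The set $V(a')$ has to avoid these ends, which lengthens it. The gaps lengthen $V(b')$ by about $k^{N-n}$, and this must cover the increase. So $n$ can be at most about $N/2$.

## IV. A Matching Upper Bound

The rivals above are special, and others might be harder to exclude. For $a^*$ they are not, up to polynomial factors.

**Theorem IV.1.** *For $\Omega=\{0,\dots,k-1\}$ and $N\ge13$,*

$$\frac{k^{N/2-7}}{N^2}<\tau(a^*)\le13N^3k^{N/2+6}.$$

For a proof see Appendix D.

The upper bound holds against all real rivals, whether separated or not. Two groups of columns are used. A random group excludes the rivals that miss many values of $V(a^*)$. Each remaining rival is close to $(1,k,\dots,k^{N-1})$. The first value that it misses lies near a number $ck^j$, and the second group consists of all such values.

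## V. Mixtures of Stochastic Processes

Theorem III.1 holds for each source matrix, so it also holds for random ones.

**Corollary V.1.** *Let $\Omega=\{0,\dots,k-1\}$ and $N\ge13$, and let the columns of $S$ follow any stochastic process on $\Omega^N$. Then*

$$\mathbf P\big((a^*,S)\text{ is identifiable}\big)=0\qquad\text{for all }T\le k^{N/2-7}/N^2.$$

**Example V.2.** Let $k=2$, and let the entries of $S$ be independent and equal to $1$ with probability $1/N$. A column equals a given unit vector with probability at least $1/(eN)$. Theorem V.1 of [1] would bound the probability of non-identifiability by $N\exp(-T/(eN))$. That bound is small once $T$ is a large multiple of $N\log N$. For $a^*$, however, the probability equals one up to $T=2^{N/2-7}/N^2$. The bound of [1] remains valid for the event that $S$ is not separable.

## VI. Multiple Linear Mixtures

For $P$ mixtures, [1] considers $X=AS$ with $A\in\mathcal A_P$. Here $\mathcal A_P$ is the set of nonnegative $P\times N$ matrices with unit row sums and strictly increasing column sums. Identifiability and $ASB$ are defined as before.

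**Corollary VI.1.** *Let $\Omega=\{0,\dots,k-1\}$ and $N'=N-P+1\ge13$. There is $A\in\mathcal A_P$ of rank $P$ with $ASB(A)>0$ such that $(A,S)$ is not identifiable for any $S$ with at most $k^{N'/2-7}/N'^2$ distinct columns.*

*Proof.* Choose an invertible $P\times P$ matrix $C$ with positive entries, unit row sums and strictly increasing column sums. Take $a^*$ for $N'$ sources, and set

$$A=C\begin{pmatrix}a^*&0\\0&I_{P-1}\end{pmatrix}.$$

Then $A\in\mathcal A_P$ has rank $P$ and is injective on $\Omega^N$. Apply Theorem III.1 to the first $N'$ rows of $S$. Replacing $a^*$ by $b$, and these rows by $\tilde S$, gives a second factorization. ∎

In particular, exponentially many observations are needed in the worst case whenever $P$ is at most a fixed fraction of $N$ less than one.

## VII. General Alphabets

The insufficiency of separability does not depend on equal spacing. Let $\kappa$ be the diameter of $\Omega$ divided by the smallest distance between two letters.

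**Theorem VII.1.** *For every alphabet and every $N\ge\lfloor\kappa\rfloor+3$, there are a separated $a\in\mathcal A$ and a separable $S$ such that $(a,S)$ is not identifiable. The weights of the second factorization are separated as well.*

For a proof see Appendix E.

Call an alphabet with $k\ge3$ letters *generic* if, after the normalization $\omega_1=0$ and $\omega_2=1$, the letters $\omega_3,\dots,\omega_k$ are algebraically independent over $\mathbb Q$. Almost every alphabet is generic, and $\{0,1,\pi\}$ is an example. Although such letters satisfy no arithmetic relations, polynomially many random observations do not always suffice.

**Theorem VII.2.** *Let $\Omega$ be generic, let $N\ge3$, and put $r=\lfloor(N-2)^{1/(k-1)}\rfloor$. There is a separated $a\in\mathcal A$ such that, if the entries of $S$ are independent and uniform on $\Omega$,*

$$\mathbf P\big((a,S)\text{ is identifiable}\big)\le2kT\,(1-1/k)^{r-1}.$$

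For a proof see Appendix F.

For large $N$, identifiability with probability $1/2$ thus requires $T\ge\exp(c_kN^{1/(k-1)})$, where $c_k>0$. Unlike Theorem III.1, this statement concerns uniform sources only.

## VIII. Conclusions

For equally spaced alphabets, uniqueness within the separable model costs $N$ observations. Uniqueness among all factorizations can cost $k^{N/2+o(N)}$, even with optimally chosen sources and almost optimally separated weights. Separability should therefore be treated as a modeling assumption, as it is in [2], [4].

Two questions remain open. We have determined the exponent of $\tau(a^*)$, but for the maximum of $\tau(a)$ over all separated weights we only know that the exponent lies between $1/2$ and $1$. We also do not know whether generic alphabets admit a superpolynomial lower bound for arbitrary sources.

## Appendix: Proofs

### A. Proof of Lemma II.2

For any separated vector $a$ with positive increasing entries,

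$$a_j=\min\big(V(a)\setminus V(a_1,\dots,a_{j-1})\big),$$

where $V$ of the empty vector is $\{0\}$. Indeed, $a_j$ belongs to this set by separation, and each of its elements uses a weight $a_i\ge a_j$ with a letter at least $1$. This is the recursion of [1], [3]. It shows that $V(a)$ determines $a$ among separated vectors.

If $V(a)\subset V(b)$, then $k^N=|V(a)|\le|V(b)|\le k^N$. So $b$ is separated and $V(b)=V(a)$. Hence $b$ is a rearrangement of $a$, which is a contradiction. ∎

### B. Proof of Lemma III.2

The residue of $a'w$ modulo $k^m$ is $\sum_{j<m}w_jk^j$, so it determines $w_0,\dots,w_{m-1}$. After their contribution is subtracted, the other coordinates are base-$k$ digits of what remains. Thus $a'$ is separated.

Given an integer $x\in[E,k^{N-1})$, let $w_0,\dots,w_{m-1}$ be its lowest $m$ digits. Then

$$x-\sum_{j<m}a_jw_j=k^m\Big(\lfloor x/k^m\rfloor-\sum_{j<m}w_j\Big).$$

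The bracket lies in $[0,k^{N-1-m})$, because $\lfloor x/k^m\rfloor\ge(k-1)m$. So the right side is represented by the weights $k^m,\dots,k^{N-2}$.

The last assertion holds because all weights are at least $k^m$, and $V(a')$ is symmetric under $v\mapsto M_a-v$. ∎

### C. Proof of Lemma III.3

Put $L=(k-1)\sum_{j<n}b_j$ and $F=k^{N-1-n}$. By (2) and $Q\le2k^n$,

$$0<L<2(k-1)nk^n<k^m,\qquad Q\le k^m,\qquad F\ge kNk^m.\tag{6}$$

The sums formed from the first $n$ weights lie in $[0,L]$. Modulo $Q$ they equal $u\cdot0,\ u\cdot1,\dots,u\cdot(k^n-1)$. These residues are distinct, and the only ones omitted are $-hu$ for $h=1,\dots,k-1$. The other weights represent each of $0,Q,\dots,(F-1)Q$ exactly once. Hence $b'$ is separated, and

$$M_b=L+(F-1)Q=k^{N-1}+(k-1)F+L-Q.\tag{7}$$

1. Let $z$ be as stated. Choose a sum $s\in[0,L]$ of the first $n$ weights with $s\equiv z\pmod Q$. By (6), $0\le z-s\le M_b-L=(F-1)Q$. So $z-s$ is represented by the other weights.

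2. Modulo $Q$ we have $M_b\equiv L\equiv u(k^n-1)\equiv-ku$. Now use $(k-1)D=M_b-M_a$.

3. By (7),
$$(k-1)D=(k-1)F+(L-Q+1)-(k-1)mk^m.$$
Since $|L-Q+1|\le k^m$, this gives $F-(m+1)k^m\le D\le F$. By (6), $D\ge k^m$. Finally,
$$M_b+D<k^{N-1}+kF+k^m\le k^{N-1}+2kF=y.\qquad∎$$

### D. Proof of Theorem IV.1

The lower bound is Theorem III.1. For the upper bound, use the integer weights (3) and write $V=V(a^*)$. By (4) and Lemma III.2, the set $V$ omits exactly $G$ integers of $[0,k^N-1+G]$, and it contains every integer of $[G,k^{N-1})$.

If $G\ge k^{N-1}$, then $k^N\le kG$, and Lemma II.2 and (4) give the claim. So assume $G<k^{N-1}$. We construct a small subset of $V$ that meets $V\setminus V(b)$ for every rival $b$. The columns producing these values then form the required matrix $S$.

*Step 1: rivals that miss more than $G$ values.* There are $k^{2N}$ equations $bw=x$ in the unknown $b\in\mathbb R^N$, indexed by $(w,x)\in\Omega^N\times V$. Those satisfied by a given $b$ define an affine subspace. This subspace is cut out by at most $N$ of them, and it determines the whole list of equations satisfied by $b$. Hence there are at most $(k^{2N}+1)^N\le k^{3N^2}$ different sets $V\setminus V(b)$.

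Draw $T_0=\lceil3N^2k^N(\ln k)/G\rceil$ independent uniform elements of $V$. A fixed subset with more than $G$ elements is avoided with probability less than $\exp(-T_0G/k^N)\le k^{-3N^2}$. So some set $U_0\subset V$ with $|U_0|\le T_0$ meets every $V\setminus V(b)$ that has more than $G$ elements. By (4) and $n\le N/2$, we have $T_0\le N^3k^{N/2+6}$.

*Step 2: the form of the other rivals.* Let $b_0<\dots<b_{N-1}$ be a rival with $|V\setminus V(b)|\le G$. Then $bw$ is an integer for all but at most $G$ vectors $w$.

For each $j$ there are $k^{N-1}>G$ disjoint pairs of vectors that have $j$th coordinates $0$ and $1$ and agree elsewhere. For some pair, both values of $bw$ are integers. Hence $b_j$ is an integer.

Since $b$ has sum $\sigma$, the set $V(b)$ lies in $[0,k^N-1+G]$. It omits at most $2G$ integers of this interval. Its elements below $b_j$ use only $b_0,\dots,b_{j-1}$, so there are at most $k^j$ of them. Thus $b_j\le k^j+2G$ for all $j$. Together with $\sum_jb_j=\sigma\ge\sum_jk^j$, this gives

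$$|b_j-k^j|\le K:=2NG\qquad(0\le j\le N-1).\tag{8}$$

*Step 3: the first missing value.* Let $U_1$ consist of the elements of $V$ within distance $kK$ of some $ck^j$, where $1\le c\le k$ and $0\le j\le N-1$. By (4),

$$|U_1|\le kN(2kK+1)\le6k^2N^2G\le12N^3k^{N/2+6}.$$

Let $b$ be as in Step 2. By Lemma II.2, the set $V\setminus V(b)$ is nonempty. Let $x\ge1$ be its least element. We claim that $x\in U_1$.

Suppose not. Then $x<k^N$, since $x\le k^N-1+G$ and $G\le kK$. Hence, for some $0\le j\le N-1$ and $1\le c\le k-1$,

$$ck^j+kK<x<(c+1)k^j-kK.$$

By (8), the integer $z=x-cb_j$ satisfies

$$K<z<k^j-K\le b_j.$$

In particular $G\le z<k^{N-1}$, so $z\in V$. As $z<x$, the minimality of $x$ gives $z\in V(b)$. As $z<b_j$, its representation uses only $b_0,\dots,b_{j-1}$. Therefore $x=z+cb_j\in V(b)$, a contradiction.

The set $U_0\cup U_1$ thus excludes every rival, and it has at most $13N^3k^{N/2+6}$ elements. ∎

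### E. Proof of Theorem VII.1

Let $q=\lfloor\kappa\rfloor+1\ge2$. Choose positive numbers $\beta_0,\dots,\beta_{N-2}$ that are linearly independent over the field $\mathbb Q(\Omega)$. Put $s=\beta_1+\dots+\beta_q$ and

$$a=(\beta_0,\ \beta_0+\beta_1,\dots,\beta_0+\beta_q,\ s,\ \beta_{q+1},\dots,\beta_{N-2}),$$
$$b=(\beta_0,\dots,\beta_{N-2},\ q\beta_0+s).$$

These vectors have length $N$ and equal sums, and $\beta_1$ occurs only in $b$.

For each of them, the linear relations over $\mathbb Q(\Omega)$ form a one-dimensional space. In both cases it is spanned by a vector that has an entry of absolute value $q$ and an entry of absolute value $1$. A ratio of nonzero differences of letters has absolute value at most $\kappa<q$. So no nonzero relation has the form $w-w'$ with $w,w'\in\Omega^N$. Hence $a$ and $b$ are separated, and $b$ is a rival of $a$.

Every entry of $a$ is a sum of distinct entries of $b$, and so lies in $V(b)$. Take $S=I_N$. ∎

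### F. Proof of Theorem VII.2

Put $\omega_{k+1}=\omega_1$ and $\lambda_c=1-(\omega_{c+1}-\omega_c)$ for $1\le c\le k$. Then $\lambda_1=0$,

$$\lambda_2+\dots+\lambda_k=k,\qquad\omega_c=(c-1)-\sum_{2\le j<c}\lambda_j\quad(1\le c\le k).\tag{9}$$

The numbers $\lambda_2,\dots,\lambda_{k-1}$ are algebraically independent, and $\lambda_k=1+\omega_k>0$. Therefore the polynomials in $\mathbb Z[Y_2,\dots,Y_k]$ that vanish at $(\lambda_2,\dots,\lambda_k)$ are exactly the multiples of $k-Y_2-\dots-Y_k$.

Let $g$ be the vector with entries $|\lambda^\alpha|=\prod_{c=2}^k|\lambda_c|^{\alpha_c}$, indexed by the multi-indices $\alpha$ of degree $|\alpha|<r$. It has at most $r^{k-1}\le N-2$ entries, all positive.

*Step 1: $g$ is separated.* Suppose that $\sum_\alpha|\lambda^\alpha|(\omega_{c_\alpha}-\omega_{c'_\alpha})=0$ with $c_\alpha\ne c'_\alpha$ for some $\alpha$. Let $d$ be the least degree of such an $\alpha$. Write $|\lambda^\alpha|=\pm\lambda^\alpha$, substitute (9), and replace each $\lambda_j$ by $Y_j$. This gives an integer polynomial that vanishes at $\lambda$. Its lowest homogeneous part is

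$$\sum_{|\alpha|=d}\pm(c_\alpha-c'_\alpha)Y^\alpha.$$

This part is nonzero, and its coefficients have absolute value less than $k$. But the lowest homogeneous part of a nonzero multiple of $k-\sum_jY_j$ has all coefficients divisible by $k$. This is a contradiction.

*Step 2: $V(g)$ is almost invariant under small translations.* Let $w$ be uniform. We try to add $\pm|\lambda^\alpha|$ to $gw$ by changing digits.

- To add $|\lambda^\alpha|$, replace the digit $w_\alpha=\omega_c$ by $\omega_{c+1}$.
- To subtract it, replace the digit $w_\alpha=\omega_{c+1}$ by $\omega_c$.

In both cases $c$ is uniform on $\{1,\dots,k\}$, and the amount still to be added is $\pm|\lambda^\alpha|\lambda_c$. If $c=1$, this carry is zero. Otherwise it is $\pm|\lambda^{\alpha'}|$ with $|\alpha'|=|\alpha|+1$, and we repeat the step at $\alpha'$, provided $|\alpha'|<r$. The degree increases, so each step reads a new independent digit.

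Starting from degree at most one, at least $r-1$ steps are available. Define

$$\Delta(t)=|(V(g)+t)\setminus V(g)|\,/\,|V(g)|.$$

We have shown that $\Delta(t)\le(1-1/k)^{r-1}$ for $t\in\{\pm1,\pm\lambda_2,\dots,\pm\lambda_k\}$. Moreover, $\Delta(t+t')\le\Delta(t)+\Delta(t')$. By (9), a difference of two letters is a sum of at most $2k$ such values $t$. Hence

$$\Delta(\omega-\omega')\le2k(1-1/k)^{r-1}\qquad(\omega,\omega'\in\Omega).\tag{10}$$

*Step 3: the rival.* Extend $g$ to a vector $a=(g,y_1,\dots,y_p)$ of length $N$, so that $p\ge2$. Choose the $y_i>1$ such that $1,y_1,\dots,y_p$ are linearly independent over $\mathbb Q(\Omega)$. Put

$$b=(g,\ y_1-1,\ y_2+1,\ y_3,\dots,y_p).$$

Both vectors are separated, and $b$ is a rival of $a$.

Consider a column whose digits are $w$ on $g$, $\omega$ on $y_1$ and $\omega'$ on $y_2$. Its value under $a$ lies in $V(b)$ whenever $gw+\omega-\omega'\in V(g)$. By (10), a uniform column excludes $b$ with probability at most $2k(1-1/k)^{r-1}$. Identifiability requires some column to exclude $b$. A union bound over the $T$ columns completes the proof. ∎
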